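# Geodesic distances in the k-nearest neighbor graph and in the restricted Delaunay complex: a threshold at k = d2^d/e in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_N$ be uniform on a compact set of positive volume in $\mathbb R^d$. Distances can be estimated by shortest paths in the $k$-nearest neighbor graph, or in the Delaunay complex restricted by this graph. We compute both estimates as $d\to\infty$, between two distant interior points, for $d^{40}\le k\le e^{O(d)}$ and $k/\ln N\to\infty$. The neighbor graph stretches distances by an explicit factor $\sigma_d(k)$. The complex stretches them by $\sigma_d(\min(k,d2^d/e))$. In both formulas the argument is exact up to a factor $1+o(1)$. The threshold $d2^d/e$ is obtained in the first part and the shortest paths are studied in the second.

## 1 Introduction

### 1.1 Distances computed on a graph

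Isomap and related methods replace geodesic distances by lengths of shortest paths in a graph built on the sample. The ratio of the graph distance to the true distance is called the stretch. Two families of graphs have been studied.

- **Neighborhood graphs.** In fixed dimension the stretch tends to 1 when the neighborhoods are small and contain enough points [3]. In high dimension, comparison with a branching process gives percolation thresholds [9, 12].
- **Delaunay graphs.** For a planar Poisson process, the stretch at long range lies between $1+2.47\cdot10^{-11}$ and $35/(3\pi^2)$ [6], which improves the bound $4/\pi$ of [2]. In high dimension, the best published upper bound we know comes from the path that follows the Voronoi cells met by a segment. Its mean stretch is equivalent to $\sqrt{2d/\pi}$ [5].

### 1.2 The geodesic criterion

Aaron [1] uses both families together. Let $G_k$ link two observations when one is among the $k$ nearest neighbors of the other. Let $T_k$ consist of the Delaunay edges that belong to $G_k$; it is the graph of the restricted Delaunay complex. To confirm a dimension, Section 4.2 of [1] plots the distances in the complex against those in $G_k$ and looks for a plot close to the bisector.

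This supposes that the two distances agree when the tested dimension is correct. We therefore ask: *up to which value of $k$ can all the non-Delaunay edges of $G_k$ be deleted without changing its distances?* We treat full-dimensional supports, as in Section 2 of [1].

### 1.3 The result

For $K>1$, define $\sigma_d(K)=1/\xi$, where $\xi\in(0,1)$ solves
$$\frac{(1+\xi^2)^{1/2}}{(1-\xi^2)^{(d-1)/2}}=K,\qquad\text{and put}\qquad k_*=\frac{d\,2^d}{e}.\tag{1}$$
Let $d\to\infty$, with $d^{40}\le k\le e^{O(d)}$ and $k/\ln N\to\infty$. Take two points well inside the support, separated by at least $d^{20}$ times the typical nearest neighbor distance. Theorem 1 states that the stretches between them are
$$\sigma_d\big((1+o_P(1))\,k\big)\ \text{ in }G_k,\qquad \sigma_d\big((1+o_P(1))\min(k,k_*)\big)\ \text{ in }T_k .$$
At this precision the answer is thus $k_*$, whatever the value of $N$.

Section 2 explains the value $k_*$. Section 3 proves the theorem. Section 4 applies it to several choices of $k$, including that of [1].

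## 2 Probability that two points are linked in the Delaunay complex

### 2.1 Introduction

Let $\nu$ be the multiple of Lebesgue measure with $\nu(B(0,r))=r^d$, and let $\Pi$ be a Poisson process of intensity $\nu$. Densities on $\mathbb R^d$ are taken with respect to $\nu$. Two points form a Delaunay edge when they lie on the boundary of an empty open ball.

Throughout, $d$ is large. The constants $c,C>0$ may depend on fixed parameters, but not on $d$. A probability is *negligible* if it is $O(d^{-A})$ for every $A$.

A typical point has $(2+o(1))^d$ Delaunay neighbors; this is proved in [10], where finer estimates are announced. We need the exact length at which edges disappear. The existence of an empty ball is a system of linear inequalities, which we study by Gordon's comparison, as Stojnic [13] did for the perceptron.

### 2.2 Theoretical study

**Lemma 1.** *Let $b\in\mathbb R^n$. Let $\Gamma\in\mathbb R^{n\times(d-1)}$, $g\in\mathbb R^n$ and $h\in\mathbb R^{d-1}$ have independent standard Gaussian entries. Put $E_\tau=\{|(\tau g-b)_+|\le\tau|h|\}$. Then*
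$$P(\exists\zeta:\Gamma\zeta\le b)\le2P\Big(\bigcup_{\tau\ge0}E_\tau\Big),\qquad P(\nexists\zeta:|\zeta|\le\tau,\ \Gamma\zeta\le b)\le2P(E_\tau^c).$$

*Proof.* Let $\zeta$ and $y$ range over compact convex sets, and put
$$Q=\min_\zeta\max_y\ y\cdot(\Gamma\zeta-b),\qquad Q'=\min_\zeta\max_y\ \big(|\zeta|\,g\cdot y+|y|\,h\cdot\zeta-b\cdot y\big).$$
The convex Gaussian min-max theorem [14, (16) and (21)] gives $P(Q<u)\le2P(Q'\le u)$ and $P(Q>u)\le2P(Q'\ge u)$ for all $u$.

Take the sets $\{|\zeta|\le\tau\}$ and $\{y\ge0,|y|\le1\}$. Then $Q=\min_\zeta|(\Gamma\zeta-b)_+|$. Also $Q'\ge0$, with equality exactly on $\bigcup_{\tau'\le\tau}E_{\tau'}$. Let $u\downarrow0$, and for the first inequality let $\tau\to\infty$. ∎

**Lemma 2.** *Fix $\eta\in(0,1)$. Let $p,p'$ have midpoint $o$ and distance $\ell$, and put $v=(\ell/2)^d$.*

*(a) If $v\le(1-\eta)d/e$, then, except with negligible probability, some ball through $p,p'$ with center within $\ell/\sqrt d$ of $o$ contains no point of $\Pi$.*

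*(b) If $v\ge(1+\eta)d/e$, the probability that some ball through $p,p'$ contains no point of $\Pi\cap B(o,\ell)$ is at most $e^{-cv}$.*

*Proof.* Rescale so that $o=0$ and $|p|=1$. The intensity becomes $v\nu$. It suffices to treat $v=(1\mp\eta)d/e$. For (a) this follows from monotonicity. For (b), a process of intensity $v'\nu$ contains $\lfloor v'/v\rfloor$ independent processes of intensity $v\nu$.

Write the points as $e^{s_j/d}\gamma_j/|\gamma_j|$. The $s_j$ form a Poisson process of intensity $ve^s\,ds$, and the $\gamma_j$ are independent standard Gaussian vectors. The ball through $p,p'$ with center $\zeta/\sqrt d$, $\zeta\perp p$, misses point $j$ exactly when
$$\gamma_j\cdot\zeta\le\beta_j:=\sqrt d\,|\gamma_j|\sinh(s_j/d).$$
On average, $ve^{\sqrt{2d}}$ points have $s_j\le\sqrt{2d}$, and $ve^{-ud}$ points have $s_j\le-ud$. Since $|\gamma_j|/\sqrt d$ concentrates exponentially, for any fixed $\theta>0$ we have, with probability at least $1-e^{-cd}$,
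$$|\beta_j-s_j|\le\theta|s_j|\quad\text{whenever }s_j\le\sqrt{2d}.$$
We apply Lemma 1 conditionally on the $s_j$, using the identity
$$\int_{\mathbb R}e^s\,E(\tau g_1-s)_+^2\,ds=2e^{\tau^2/2}\ge e\tau^2,\tag{2}$$
in which equality holds for $\tau=\sqrt2$.

(a) If $|\zeta|\le\sqrt2$, the ball lies in $B(0,e^{\sqrt{2/d}})$, so only the points with $s_j\le\sqrt{2d}$ matter. Take $b_j=s_j-\theta|s_j|$. For small $\theta$, (2) shows that $\sum_j(\sqrt2g_j-b_j)_+^2$ has mean at most $(2-\eta)d$. Each cumulant of this Poisson sum is $O(d)$, so its central moment of order $2A$ is $O(d^A)$. It therefore exceeds $2|h|^2$ with negligible probability.

(b) Keep only the constraints with $|s_j|\le A$, and take $\theta=1/A$, $b_j=s_j+|s_j|/A$. Put $\alpha=\tau/(1+\tau)$ and
$$F(\alpha)=\sum_{|s_j|,|g_j|\le A}\big(\alpha g_j-(1-\alpha)b_j\big)_+^2 .$$
The function $EF(\alpha)/d$ is continuous, independent of $d$, and increasing in $A$. By (2), its limit as $A\to\infty$ exceeds $\alpha^2$ on $[0,1)$, and the limit is infinite at $\alpha=1$. By compactness, some $A$ gives $EF(\alpha)/d\ge\alpha^2+c$ on $[0,1]$.

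The summands are bounded and uniformly Lipschitz in $\alpha$. Apply Chernoff's bound to their number, to $|h|^2$, and to $F$ on a finite grid. With probability at least $1-e^{-cd}$, we get $F(\alpha)>\alpha^2|h|^2$ for all $\alpha$. Then no $E_\tau$ occurs. ∎

The critical length thus satisfies $\ell^d\sim k_*$.

## 3 Length of the shortest paths in the two graphs

### 3.1 Introduction

The lower bound uses the exponential weight that gives the speed of a branching random walk [4]. The upper bound uses a second moment over paths, as in high-dimensional oriented percolation [7].

Let $f\ge0$ be a function of $n$ points with $\int f\le1$, and let $f_J$ be its marginal on a set $J$ of indices. Let $Z(f)$ be the sum of $f$ over all $n$-tuples of distinct points of $\Pi$. The Mecke formula [11] gives
$$EZ(f)=\int f,\qquad \operatorname{Var}Z(f)=\sum_{\pi:I\to J}\int f_If_J.\tag{3}$$
The sum runs over bijections between nonempty sets of indices, and $\pi$ identifies the variables. Each term is at most $\sup f_J$.

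### 3.2 Theoretical study

**Hypotheses and notations.** The objects $S,N,k,x,x'$ depend on $d$.

- The sample is uniform on a compact set $S\subset\mathbb R^d$ of positive volume. We choose the unit of length so that $\nu(S)=N$.
- The points $x,x'$ are deterministic, $t=|x-x'|\ge d^{20}$, and $B(x,3t)\subset S$. We take $x=0$ and $x'=te_1$.
- $k/\ln N\to\infty$, and $d^{40}\le k\le R^d$ for a fixed $R\ge3$.
- $\delta(G)$ is the least Euclidean length of a path of $G$ between the observations nearest to $x$ and $x'$.
- We write $z=(z_1,z^\perp)$, and "w.h.p." means with probability tending to 1.

**Lemma 3.** *Fix $\eta\in(0,1)$. The sample can be coupled with $\Pi$ so that w.h.p. they coincide in $B(0,2t)$ and the following hold.*

- *Observations in $B(0,2t)$ at distance at most $((1-\eta)k)^{1/d}$ are adjacent in $G_k$.*
- *Edges of $G_k$ with an end in $B(0,t)$ have length at most $((1+\eta)k)^{1/d}$.*
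- *Delaunay edges of the sample with an end in $B(0,t)$ are Delaunay edges of $\Pi$.*

*Proof.* The number of observations in $B(0,2t)$ is binomial with success probability at most $(2/3)^d$. This also bounds its total variation distance to the Poisson law, which gives the coupling.

By Chernoff's bound, except with probability $2Ne^{-ck}$, every observation in $B(0,2t)$ has its $k$th neighbor at a distance $\ell$ with $|\ell^d/k-1|<\eta$. A net of $e^{O(d)}$ points shows that w.h.p. every ball of radius $t/4$ in $B(0,2t)$ contains more than $k+1$ observations. A ball with a boundary point in $B(0,t)$ and at most $k+1$ observations then lies in $B(0,2t)$. The three assertions follow. ∎

Now fix $\mu>0$ and let $d^{38}\le K\le R^d$, enlarging $R$ when needed. Put
$$r=K^{1/d},\quad \xi=\frac1{\sigma_d(K/\mu)},\quad \kappa=\frac{\xi}{1-\xi^2},\quad\lambda=\frac{d\kappa}r,\quad Y(z)=z_1-\xi|z|,\quad w=e^{\lambda Y}.$$
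By (1), $r^2(1-\xi^2)\to1$ and $d\xi^2\to\infty$. Hence $\kappa\le C$, $\lambda\le Cd$ and $\lambda/\sqrt d\to\infty$. We describe $B(0,r)$ by coordinates $(s,y)$ and the direction of $z^\perp$:
$$z_1=r\omega-\frac{rs}{d\xi},\qquad|z^\perp|=r\sqrt{1-\omega^2},\qquad\omega=\xi+\frac y{\sqrt d}\in(0,1),\qquad0\le s\le2d\xi\omega .$$

**Lemma 4.** *We have $\int_{B(0,r)}w\,d\nu\to\mu$. Uniformly on bounded sets of $(s,y)$, the measure $w\nu$ has density $(1+o(1))\mu e^{-s}\varphi(y)$ in these coordinates, where $\varphi$ is the centered Gaussian density of variance $(1-\xi^2)^2/(1+\xi^2)$. On such sets, $\sqrt d\,Y=ry+o(1)$, $|z^\perp|\to1$ and $\sqrt d\,z_1\to\infty$.*

*Proof.* Cylindrical integration gives
$$d\nu=(1+o(1))\frac K{\sqrt{2\pi}}\,\frac\omega\xi\,(1-\omega^2)^{(d-3)/2}\,ds\,dy .$$
At $s=0$ we have $\lambda Y=\kappa\sqrt d\,y$. Its derivative in $s$ is $-(1-\xi z_1/|z|)/(1-\xi^2)$, which is always at most $-1/2$ and tends to $-1$ on bounded sets. On bounded sets we also have
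$$\frac{d-3}2\ln\frac{1-\omega^2}{1-\xi^2}=-\kappa\sqrt d\,y-\frac{1+\xi^2}{2(1-\xi^2)^2}\,y^2+o(1).$$
Together with (1), this gives the local assertions.

The second derivative of $\frac12\ln(1-\omega^2)$ is at most $-1$, so the left side above is everywhere at most $-\kappa\sqrt d\,y-y^2/4+C$. The density is therefore dominated by $C(1+|y|)e^{-s/2-y^2/4}$, and the integral converges. ∎

**Lemma 5.** *Let $\mu<1$. Consider either (a) the graph linking the points of $\Pi$ at distance at most $r$, or (b) the Delaunay graph of $\Pi$, with $K=(1+\eta)k_*$. W.h.p., every path from $B(0,2)$ to the complement of $B(0,t-2)$ has length at least $(1-d^{-2})t/\xi$.*

*Proof.* For a self-avoiding path $x_0,\dots,x_n$, let $\ell_i=|x_i-x_{i-1}|$, and let $a_i$ be the first coordinate of $x_i-x_{i-1}$. Summing over all such paths that start in $B(0,2)$, we claim that
$$E\sum_{\text{paths}}\exp\Big(\lambda\sum_i(a_i-\xi\ell_i)\Big)\le C2^d.\tag{4}$$
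This suffices. Indeed, rotate (4) to each of at most $(3d)^d$ unit vectors forming a $1/d$-net, and apply Markov's inequality at level $e^{d^2}$. W.h.p. every path in the statement then satisfies
$$\xi\sum\ell_i\ge(1-d^{-2}/2)(t-4)-d^2/\lambda\ge(1-d^{-2})t.$$

In case (a), the expectation in (4) is $2^d\sum_nM^n$, where $M=\int_{B(0,r)}w\,d\nu\to\mu<1$.

In case (b), several long edges may share one empty region, so we first discard redundant ones. Call an edge *direct* if $a_i\ge\ell_i/2$, and define three types.

1. The direct edges with $\ell_i\le r$.
2. A minimal subfamily of the direct edges with $\ell_i>r$ whose projections on the first axis have the same union as the whole family.
3. All the other edges.

The projections of the edges with $a_i>0$ cover the net advance of the path. Hence
$$\sum_i a_i\le\sum_{\text{types }1,2}a_i+\sum_{\text{type }3}\ell_i/2 .$$

By minimality, the projections of type 2 cover each point at most twice. Give each edge of type 2 the ball of radius $\ell_i$ about its midpoint, and select disjoint balls greedily, by decreasing radius. Attach each edge of type 2 to a selected edge at least as long whose ball meets its own.

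The edges $j$ attached to edge $i$ project into an interval of length $5\ell_i$. Thus $\sum_j\ell_j\le20\ell_i$, and so $\sum_j\ell_j^d\le20\ell_i^d$. By Lemma 2(b) and independence in disjoint balls, a given sequence is a Delaunay path of $\Pi\cup\{x_0,\dots,x_n\}$ with probability at most $\prod_{\text{type }2}e^{-c(\ell_j/2)^d}$.

By the Mecke formula, the expectation in (4) is at most $2^d\sum_n(M+M_2+M_3)^n$, where
$$M_2=\int_{|z|>r}w(z)\,e^{-c(|z|/2)^d}d\nu,\qquad M_3=\int e^{-\lambda(\xi-1/2)|z|}d\nu=\frac{d!}{(\lambda(\xi-1/2))^d}.$$
Here $\xi\to\sqrt3/2$ and $\lambda/d\to\sqrt3$, so $M_3\le d!\,(2/d)^d\to0$. By dilation and the inequality $(j+1)^{1/d}\le1+j/d$, the integral of $w$ over $\{|z|^d\le(j+1)K\}$ is at most $(j+1)e^{\kappa j}M$. Therefore $M_2\le M\sum_{j\ge1}(j+1)e^{\kappa j-cdj}\to0$, which proves (4). ∎

The next lemma is a rough connection estimate, proved in the appendix.

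**Lemma 6.** *Let $|p-p'|\le d^{12}$. With probability at least $1-Cd^{-11}$, there is a chain from $p$ to $p'$ through points of $\Pi$ with $d^{13}$ steps, each of length at most $d^{38/d}$.*

We treat two cases together. In the *plain case*, an edge is called admissible if its length is at most $r$. In the *Delaunay case* we assume $K\le(1-\eta)k_*$, and we also require the ends of the edge to lie on the boundary of an empty ball of radius at most 2.

**Lemma 7.** *Let $\mu>1$ and $d^{18}/2\le|a-b|\le3d^{18}$. With probability at least $1-Cd^{-11}$, the configuration $\Pi\cup\{a,b\}$ contains an admissible path from $a$ to $b$ that has length at most $|a-b|/\xi+d^{16}$ and stays within $d^{17}$ of $[a,b]$.*

*Proof.* Take $a=0$ and $b$ on the positive first axis.

*An auxiliary walk.* Put $D_\pm=\{s\le W,\ -W\le\pm y\le2W\}$. By Lemma 4, a large fixed $W$ gives $\int_{D_\pm}w\,d\nu\ge1$. Let $q_\pm\le w$ be the probability densities proportional to $w1_{D_\pm}$. Under $q_\pm$, the variable $\pm\sqrt d\,Y$ is bounded and has mean at least $c$. Moreover $z_1\ge d^{-1/2}$, $0.99\le|z^\perp|\le1.01$, and the direction of $z^\perp$ is uniform.

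Let $V_0$ be uniform on $B(10Re_1,2r)$, and put $m=d^{19}$ and $U_i=\sum_{1\le l\le i}Y(V_l-V_{l-1})$. Draw $V_{i+1}-V_i$ from $q_+$ if $U_i\le0$, and from $q_-$ otherwise. Call $(V_0,\dots,V_m)$ *regular* if
$$|U_i|\le d^{-1/4}\ \text{ for all }i,\qquad1.2\le|V_j^\perp-V_i^\perp|\le d^{11}\ \text{ for all }j\ge i+2 .$$
Each of these polynomially many conditions fails with negligible probability, for the following reasons.

- Suppose $U_j>d^{-1/4}$, and let $i<j$ be the last index with $U_i\le0$. Between $i$ and $j$, the martingale part of $\sqrt d\,U$ gains at least $d^{1/4}-C+c(j-i)$. For given $i,j$, Azuma's inequality bounds the probability of this by $e^{-cd^{1/4}}$. The other sign is treated in the same way.
- The coordinates of $V^\perp$ are martingales, so Azuma's inequality gives the bound $d^{11}$.
- The cosine between $V_{j+1}^\perp-V_j^\perp$ and $V_j^\perp-V_i^\perp$ is at least $-0.1$, except with probability $e^{-cd}$. In that case $|V_{j+1}^\perp-V_i^\perp|^2\ge0.9(|V_j^\perp-V_i^\perp|^2+0.99^2)$. Induction gives the bound $1.2$.

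Let $f$ be the density of the walk multiplied by the indicator of regularity. Then $EZ(f)\to1$.

*The variance.* Split a set $J$ of indices into maximal runs of consecutive integers, and let $j$ be the number of runs. On the support of $f$, any product of consecutive step densities is at most
$$H=e^{2\lambda d^{-1/4}}=e^{o(d)}.$$
For each run, bound by $H$ the factors of the steps that end in the run. Retain only the constraints $|z|\le r$ and $|z^\perp|\le1.01$ on the step entering it. Then integrate the free vertices, from the last to the first.

Between two runs, the free walk must come within transverse distance $1.01$ of a prescribed point. That point is at transverse distance at least $1.2$ from the end of the previous run. The transverse displacement of the walk is rotation invariant, so this has probability at most $e^{-cd}$.

Before the first run, every vertex has density at most $(2r)^{-d}$, and the last one must fall in a given ball of radius $r$. This gives a factor $2^{-d}$. If $0\in J$, the density of $V_0$ gives this factor directly. Altogether $\sup f_J\le(He^{-cd})^j$.

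Along a regular walk the first coordinate increases, and two vertices are consecutive exactly when their transverse distance is at most $1.01$. So a bijection with a nonzero term in (3) preserves the order and the runs. At most $(m+1)^{3j}$ such bijections have $j$ runs. Hence $\operatorname{Var}Z(f)\le e^{-cd}$, and $P(Z(f)\le1/2)$ is negligible.

*The edges and the two ends.* Stop a regular sequence $(x_i)$ at its first vertex $x_*$ whose first coordinate is at least $|b|-10R$. By the bound on $U$, the stopped path has length at most $|b|/\xi$. Call the sequence *defective* if an edge of this path is not admissible, or if one of the pairs $(a,x_0)$, $(x_*,b)$ has no chain as in Lemma 6.

Add a fixed regular sequence to $\Pi$. This destroys no chain. In the Delaunay case, the ball given by Lemma 2(a) for $[x_{i-1},x_i]$ is within $o(1)$ of the ball with this diameter. It misses $a$ and $b$. It also misses every other $x_l$, because regularity gives $(x_l-x_{i-1})\cdot(x_l-x_i)\ge1/2$. So the sequence is defective with probability at most $Cd^{-11}$.

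By the Mecke formula and Markov's inequality, defective sequences contribute less than $1/2$ to $Z(f)$, except with probability $Cd^{-11}$. Outside these exceptional events, $\Pi$ contains a regular sequence that is not defective.

It remains to make its two chains admissible in the Delaunay case. As in [8], replace each step $[p,p']$ by the path of the nuclei whose Voronoi cells meet this segment. Empty balls centered on the segment lie in the ball with diameter $[p,p']$. The new edges are therefore admissible, and their vertices lie in that ball.

A $1/d$-net of $e^{O(d\ln d)}$ points shows that, except with negligible probability, every unit ball centered in $B(0,d^{19})$ contains at most $d^2$ points. The two chains then have total length at most $Cd^{15}\le d^{16}$. ∎

We shall use the following consequence of (1), where $\xi=1/\sigma_d(K)$:
$$\frac{\partial\ln\sigma_d(K)}{\partial\ln K}=-\big(1+O(1/d)\big)\frac{1-\xi^2}{d\,\xi^2}.\tag{5}$$

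**Theorem 1.** *Let $d\to\infty$ under the hypotheses of Section 3.2, and put $\bar k=\min(k,d2^d/e)$. For every fixed $\eta\in(0,1)$, w.h.p.*
$$\sigma_d((1+\eta)k)\le\frac{\delta(G_k)}t\le\sigma_d((1-\eta)k),\qquad\sigma_d((1+\eta)\bar k)\le\frac{\delta(T_k)}t\le\sigma_d((1-\eta)\bar k).$$

*Proof.* By (5), a factor $1+O(d^{-2})$ on the stretch can be absorbed in $\eta$. Since $\eta$ is arbitrary, we may also replace $1\pm\eta$ by $(1\pm\eta)^2$.

*Lower bounds.* W.h.p. there are observations within distance 2 of $x$ and of $x'$. Stop a path when it leaves $B(0,t-2)$, and transfer it to $\Pi$ by Lemma 3. Apply Lemma 5 with $\mu=1/(1+\eta)$. Case (a), with $K=(1+\eta)k$, applies to both graphs. Case (b) applies to $T_k$. Since $\sigma_d$ decreases, this gives both lower bounds.

*Upper bounds.* Take $\mu=1/(1-\eta)$. For $G_k$, use the plain case with $K=(1-\eta)k$. For $T_k$, use the Delaunay case with $K=(1-\eta)\bar k$.

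Choose $L\in[d^{18},2d^{18}]$ such that $t/L$ is an integer, and consider the lattice $L\mathbb Z^2\times\{0\}$. Give each site the ball of radius $d^{1/d}$ around it. Call a bond *open* if both of its balls meet $\Pi$, and if every pair of points of $\Pi$, one from each ball, is joined as in Lemma 7. By the Mecke formula, a bond is closed with probability at most $2e^{-d}+Cd^2d^{-11}$.

Call a site *bad* if one of its bonds is closed. This has probability $p\le Cd^{-9}$, and the range of dependence, in lattice units, is an absolute constant. Group the bad sites into clusters, counting diagonal neighbors as adjacent. The cluster of a given site has size at least $j$ with probability at most $C^jp^{\lceil j/C\rceil}$. The sum of these bounds over $j$ is $O(p)$.

Hence, w.h.p., no cluster contains or surrounds $x$ or $x'$, and the clusters meeting $[x,x']$ have total size at most $d^{-3}t/L$. Follow the segment, and go around each of these clusters along its outer boundary. This adds at most eight open bonds per bad site.

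We obtain an admissible path in $B(0,3t/2)$ between the points nearest to $x$ and $x'$. Its length is at most
$$(1+8d^{-3})\,\frac tL\Big(\frac{L+4}\xi+d^{16}\Big)=\big(1+O(d^{-2})\big)\frac t\xi .$$
By Lemma 3 it is a path of $G_k$, respectively of $T_k$. ∎

**Corollary 1.** *Under the same hypotheses, suppose that $k^{1/d}\to\rho$, and put $\Theta=\delta(T_k)/\delta(G_k)$. In probability,*
$$\Theta\to1\ \text{ if }\rho\le2,\qquad\Theta\to\frac2{\sqrt3}\sqrt{1-\rho^{-2}}>1\ \text{ if }\rho>2 .$$
*If $\rho=2$, then more precisely $3d\ln\Theta=(1+o(1))\max\{0,\ln(k/k_*)\}+o_P(1)$.*

*Proof.* Equation (1) can be written
$$1-\xi^2=\big(\sqrt{1-\xi^4}/K\big)^{2/d}.\tag{6}$$
With (5), this gives $\sigma_d(K)\sim(1-K^{-2/d})^{-1/2}$ whenever $K\to\infty$ and $K\le R^d$. The limits follow from Theorem 1. If $K^{1/d}\to2$, then $\xi^2\to3/4$, and the right side of (5) is $-(1+o(1))/(3d)$. This gives the last assertion. ∎

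## 4 Some examples

We keep the hypotheses of Section 3.2.

**Few neighbors.** If $\ln k=o(d)$, both stretches are equivalent in probability to $\sqrt{d/(2\ln k)}$. The two distances agree, although both exceed the true distance by a factor that tends to infinity.

**Many neighbors.** If $k\ge k_*$, insert $K=k_*$ and $\sqrt{1-\xi^4}\to\sqrt7/4$ in (6). This gives
$$\frac{\delta(T_k)}t=\frac2{\sqrt3}\left(1-\frac{\ln d}{3d}+\frac{\ln(e\sqrt7/4)}{3d}\right)+o_P\Big(\frac1d\Big).$$

**The choice of [1].** For a fixed risk level, the value recommended there is $k_0\sim\frac32\,2^d\ln N$. It satisfies our hypotheses when $\ln\ln N=O(d)$. In this range, $\Theta\to1$ in probability if and only if $\ln\ln N=o(d)$. In that case, since $N\ge(3t)^d$ forces $k_0/k_*\to\infty$,
$$\Theta-1=(1+o_P(1))\,\frac1{3d}\ln\frac{\ln N}d .$$

## 5 Conclusions and perspectives

In the regime studied, the two distances of the geodesic criterion agree up to $k=d2^d/e$. Beyond this value, further neighbors shorten the paths of the neighbor graph but not those of the complex, to the precision of Theorem 1. Agreement of the two distances does not make either of them accurate.

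The results are asymptotic and need at least $(3d^{20})^d$ observations. The exponents 20 and 40 have not been optimized. Two questions remain open here.

- What is the stretch when $k$ is bounded?
- What are the distances in the complexes that [1] builds by local PCA, on a curved support or with a wrong tested dimension?

## A Proof of the connection estimate

We prove Lemma 6. Put $n=d^{13}$ and $K_0=d^{37}$, and let $q$ be the uniform density on $B(0,K_0^{1/d})$.

First, the convolution powers of $q$ satisfy
$$\sup q^{*g}\le\min\{1/K_0,\ (C/g)^{d/2}\}.\tag{7}$$
The first bound is clear. For the second, $u=q^{*g}$ is radial and log-concave, and continuous for $g\ge2$. Let $\varrho$ be the radius at which it equals $e^{-d}u(0)$. Then $u(0)\le(e/\varrho)^d$, and $u(z)\le u(0)e^{-d|z|/\varrho}$ for $|z|\ge\varrho$. Splitting the integral at $|z|=2\varrho$ gives $\int|z|^2u\,d\nu\le C\varrho^2$. This integral is at least $g/2$, which proves (7).

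Let $(\Sigma_i)$ be the random walk from 0 with step density $q$, and put
$$V_i=p+\Sigma_i-\frac in\big(\Sigma_n-(p'-p)\big),$$
so that $V_0=p$ and $V_n=p'$. By Chebyshev's inequality, $|\Sigma_n|\le d^{12}$ with probability at least $1-Cd^{-11}$. On this event, every step of $V$ has length at most $K_0^{1/d}+2/d\le d^{38/d}$. Let $f$ be the density of $(V_1,\dots,V_{n-1})$ multiplied by the indicator that all $n$ steps have length at most $d^{38/d}$.

A set $J$ of $j$ indices cuts the steps into $j+1$ blocks. Let $g\ge n/(j+1)$ be the length of a longest block, and let $g_1,\dots,g_j$ be the other lengths. Condition on the increment of $\Sigma$ over the longest block. The other increments of $\Sigma$ determine $(V_i)_{i\in J}$ through an affine map with Jacobian $(g/n)^d$. Hence
$$\sup f_J\le(n/g)^d\prod_{l=1}^j\sup q^{*g_l}.$$
There are three cases.

- If $j\ge d^2$, then $(n/g)^d\le(j+1)^d\le e^j$.
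- If $j<d^2$ and every $g_l\le d^{10}$, then $n-g\le n/d$, so $(n/g)^d\le4$.
- If $j<d^2$ and some $g_l>d^{10}$, then $(n/g)^d\sup q^{*g_l}\le d^{2d}(Cd^{-10})^{d/2}\le1/K_0$.

In every case (7) gives $\sup f_J\le(4/K_0)^j$. At most $n^{2j}$ bijections in (3) have $|J|=j$, so
$$\operatorname{Var}Z(f)\le\sum_{j\ge1}(4n^2/K_0)^j\le Cd^{-11}.$$
Since $EZ(f)\to1$, Chebyshev's inequality gives $P(Z(f)=0)\le Cd^{-11}$. ∎
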